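# Robust Condensing for LPV-MPC with a Sharp Uniform Iteration Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— The QR-AMPC algorithm of Cimini and Bemporad eliminates the dynamics from a Model Predictive Control (MPC) problem whose model is frozen along the horizon. Its recursion converges and can be stopped early, at a step that depends on the model. This paper strengthens the convergence theorem to a sharp inequality. In exact arithmetic, for every model with $n$ states, the rotation angles of all the steps add up to at most $\pi n$. No stability, stabilizability, or scaling condition is needed. The stopping test with tolerance $\epsilon$ is therefore met within $\lceil \pi n\|\mathcal A\|_2/\epsilon\rceil$ steps, where $\mathcal A\neq0$ is the state matrix. For every horizon, the resulting factor is exactly orthogonal and the factorization error is at most $\epsilon$ in the spectral norm. The constant $\pi$ is optimal in both bounds. In the step count it is approached by single-input models, as first $\epsilon\to0$ and then $n\to\infty$. We also show that, in the worst case and on long horizons, every banded orthonormal null-space basis of accuracy $\epsilon$ has bandwidth of order at least $1/\epsilon$.**

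***Index Terms*— Model predictive control, linear parameter-varying systems, QR decomposition, principal angles, Riccati recursion, worst-case complexity.**

## I. Introduction

An embedded Model Predictive Control (MPC) law must be evaluated within one sampling period at every operating point. Its worst-case cost thus matters more than its typical cost, which has motivated complexity certificates for Quadratic Programming (QP) solvers [3]. In Linear Parameter-Varying (LPV) MPC the model changes between samples. The elimination of the dynamics, or *condensing*, then also runs online and needs a certificate of its own.

Condensing by a QR decomposition avoids the numerical growth that state substitution suffers on unstable models [2]. For models that are constant in prediction, Cimini and Bemporad [1] reduce this decomposition to a recursion of fixed size, called `QR-AMPC`. Their main convergence result [1, Theorem 3.2] states that the residual block of the recursion tends to zero. Once a tolerance is met, the remaining blocks of the factors are obtained by copying.

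That theorem does not say when the tolerance is met. The accompanying estimate [1, Eqs. (43)–(44)] gives geometric decay under a smallness condition. For a model with $n$ states, fewer than $n$ inputs, and state matrix $\mathcal A$, the condition reads $\|\mathcal A\|_2<n^{-3/2}$.

More follows from neighboring theories. The recursion is a square-root Chandrasekhar recursion [4], related to the Schur algorithm for spectral factorization [5]. Riccati theory therefore gives geometric convergence for each fixed controllable model, see [6] for explicit estimates. The constants depend on a closed-loop matrix and on Gramians, and they degenerate near a loss of stabilizability. An elementary energy identity, recalled in Section II, gives a uniform bound, but only of order $1/\epsilon^2$ steps for a tolerance $\epsilon$.

Similar products of rotations define the $SU(2)$ nonlinear Fourier transform. There, recent work bounds the sum of the tangents of the angles under outerness and smallness assumptions [7], [8]. We know of no earlier bound on the sum of the angles in terms of the model order alone.

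### A. Contribution

We prove that the rotation angles of `QR-AMPC` add up to at most $\pi n$, assuming only the rank condition of [1]. This recovers [1, Theorem 3.2] and bounds the stopping index by $\lceil\pi n\|\mathcal A\|_2/\epsilon\rceil$ for $\mathcal A\ne0$. We also compute the error of early stopping exactly and find that it does not grow with the horizon.

We then construct single-input models whose stopping index is arbitrarily close to the bound in ratio, for large $n$ and sufficiently small $\epsilon$. The worst case of the algorithm is thus determined together with its leading constant.

The upper bound was suggested by a linear inequality: the $\ell^1$ norm of the impulse response of a stable, strictly proper scalar system is at most twice the sum of its Hankel singular values [9], [10]. From its discrete-time proof we borrow the separate treatment of even and odd indices. Principal angles take the place of singular values, and they remain bounded for unstable models.

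Section II recalls the algorithm. Section III proves the upper bounds, and Section IV applies them to MPC. Section V gives the lower bounds. The lemmas are proved in the Appendix.

### B. Notation and definitions

We write $M'$ for the transpose of $M$ and $\sigma_k(M)$ for its singular values. The spectral, Frobenius, and nuclear norms satisfy $\|M\|_2\le\|M\|_{\mathrm F}\le\|M\|_*=\sum_k\sigma_k(M)$. For $\|M\|_2\le1$, and for matrices $V,W$ of equal size with orthonormal columns, let

$$\alpha(M)=\sum_k\arcsin\sigma_k(M),\qquad d(V,W)=\sum_k\arccos\sigma_k(V'W).$$

Thus $d(V,W)$ is the sum of the principal angles between the two ranges. Empty sums are zero. For stage indices, $[s,t]=\{s,\dots,t\}$, which is empty if $t<s$. All computations are in exact arithmetic.

## II. Problem statement

Let $S_x,S_z\in\mathbb R^{n\times n}$ and $S_y\in\mathbb R^{r\times n}$, with $n,r\ge1$ and $m=n+r$. Split $\mathbb R^{qm}$ into $q$ consecutive *stages* of size $m$. Let $U_t$ and $X_t$ be the columns of the identity corresponding to the first $r$ and the last $n$ coordinates of stage $t$, and set $X_0=0$. The constraints to be eliminated are $A'z=b$, where $A$ has the block columns

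$$A_t=X_{t-1}S_x+U_tS_y+X_tS_z,\qquad t=1,\dots,q. \tag{1}$$

As in [1], we assume throughout that $A$ has full column rank. By block triangularity, this is equivalent to $[S_y'\ \ S_z']'$ having full column rank.

Starting from $D_1=S_y$, $R_0=S_z$, $K_0=S_x$, step $i\ge1$ of `QR-AMPC` computes

$$\Gamma^{(i)\prime}\begin{bmatrix}D_i&0\\R_{i-1}&K_{i-1}\end{bmatrix}=\begin{bmatrix}R_i&K_i\\0&D_{i+1}\end{bmatrix},\qquad \Gamma^{(i)}=\begin{bmatrix}\Gamma^{(i)}_{1,1}&\Gamma^{(i)}_{1,2}\\\Gamma^{(i)}_{2,1}&\Gamma^{(i)}_{2,2}\end{bmatrix}. \tag{2}$$

Here $\Gamma^{(i)}\in\mathbb R^{m\times m}$ is orthogonal, $\Gamma^{(i)}_{1,1}\in\mathbb R^{r\times n}$, and $R_i\in\mathbb R^{n\times n}$ is upper triangular and invertible. In the notation of [1], $D_i=\Gamma_p^{(i)}$ for $i\ge2$, $R_i=\hat R^{(i)}$, and $K_i=R_{i,i+1}$. The recursion does not depend on $q$, so we regard it as infinite.

The stopping test [1, Eq. (45)] is applied to the block produced at the end of each step. The stopping index is therefore

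$$i_c=\min\{i\ge1:\ \|D_{i+1}\|_{\mathrm F}\le\epsilon\}. \tag{3}$$

From (2) we read

$$D_i=\Gamma^{(i)}_{1,1}R_i,\quad R_{i-1}=\Gamma^{(i)}_{2,1}R_i,\quad K_i=\Gamma_{2,1}^{(i)\prime}K_{i-1},\quad D_{i+1}=\Gamma_{2,2}^{(i)\prime}K_{i-1}. \tag{4}$$

Comparing the Gram matrices of the two sides of (2) gives

$$\begin{aligned}R_i'R_i&=R_{i-1}'R_{i-1}+D_i'D_i,\\ R_i'K_i&=R_{i-1}'K_{i-1},\\ K_i'K_i+D_{i+1}'D_{i+1}&=K_{i-1}'K_{i-1}.\end{aligned} \tag{5}$$

The last identity telescopes to $\sum_{i\ge2}\|D_i\|_{\mathrm F}^2\le\|S_x\|_{\mathrm F}^2$. This is the source of the elementary bound $i_c\le1+\|S_x\|_{\mathrm F}^2/\epsilon^2$.

We define the *rotation angle* of step $i$ as

$$\theta_i=\alpha(\Gamma^{(i)}_{1,1})=\alpha(\Gamma^{(i)}_{2,2}). \tag{6}$$

The two values agree because $\Gamma_{1,1}'\Gamma_{1,1}=I-\Gamma_{2,1}'\Gamma_{2,1}$ and $\Gamma_{2,2}\Gamma_{2,2}'=I-\Gamma_{2,1}\Gamma_{2,1}'$, with $\Gamma_{2,1}$ square. In these terms, [1, Theorem 3.2] gives $\theta_i\to0$ and $D_i\to0$. Our goal is to find the largest possible values of $\sum_i\theta_i$ and of $i_c$.

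## III. Uniform convergence of the block QR decomposition

We first arrange the matrices $\Gamma^{(i)}$ in a lattice, of the kind used for paraunitary filter banks [12]. Set $Z_{s,s-1}=U_s$ and $E_{t+1,t}=X_t$, including $E_{1,0}=0$. For $1\le s\le t\le q$, define

$$\begin{bmatrix}E_{s,t}&Z_{s,t}\end{bmatrix}=\begin{bmatrix}Z_{s,t-1}&E_{s+1,t}\end{bmatrix}\Gamma^{(t-s+1)}, \tag{7}$$

where $E_{s,t}\in\mathbb R^{qm\times n}$ and $Z_{s,t}\in\mathbb R^{qm\times r}$.

A collection $\mathcal D$ of intervals in $[1,q]$ selects $2q$ of these blocks:

- $Z_s(\mathcal D)=Z_{s,t}$, where $t$ is the largest right endpoint of a member containing $s$. If there is no such member, $t=s-1$.
- $E_t(\mathcal D)=E_{s,t}$, where $s$ is the smallest left endpoint of a member containing $t$. If there is no such member, $s=t+1$.

Two lemmas prepare the main theorem. One describes the lattice, and the other adapts the triangle inequality of [11] to subspaces of unequal dimension.

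*Lemma 3.1:* Let $1\le s\le t\le q$ and $i=t-s+1$.

(i) The blocks $E_{s,t}$ and $Z_{s,t}$ vanish outside the stages $[s,t]$. They equal $E_{1,i}$ and $Z_{1,i}$ moved down by $s-1$ stages.

(ii) For every $\mathcal D$, the blocks $E_k(\mathcal D),Z_k(\mathcal D)$, $k=1,\dots,q$, together form an orthogonal matrix.

(iii) The block columns of $A$ satisfy

$$A_t=Z_{s,t-1}D_i+E_{s+1,t}R_{i-1}+E_{s,t-1}K_{i-1}, \tag{8a}$$

$$A_t=E_{s,t}R_i+E_{s,t-1}K_{i-1}. \tag{8b}$$

*Proof:* Given in Appendix A. ■

*Lemma 3.2:* Let $V,W,Y$ have orthonormal columns in the same space, with $V$ and $W$ of equal size. Then

$$\alpha(Y'V)-\alpha(Y'W)\le d(V,W).$$

*Proof:* Given in Appendix B. ■

### A. Total rotation of `QR-AMPC`

*Theorem 3.1:* For all $S_x,S_y,S_z$ such that $[S_y'\ \ S_z']'$ has full column rank, recursion (2) satisfies

$$\sum_{i\ge1}\theta_i\le\pi n,\qquad \sum_{i\ge2}\theta_i\le\pi\operatorname{rank}S_x, \tag{9}$$

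$$\sum_{i\ge2}\|D_i\|_*\le\pi n\|S_x\|_2. \tag{10}$$

In particular, for $S_x\ne0$ and every $\epsilon>0$,

$$i_c\le\left\lceil\frac{\pi n\|S_x\|_2}{\epsilon}\right\rceil. \tag{11}$$

*Proof:* We construct pairs of subspaces whose distance grows by at least one angle $\theta_i$ from each pair to the next. We then show that at most $n$ of their principal angles are nonzero.

Fix integers $j\ge1$ and $l\ge0$, and take $q=j+2l$, $s_0=l+1$, $t_0=l+j$. For $1\le s\le s_0+1$ and $t_0-1\le t\le q$, let

$$V_{s,t}=\begin{bmatrix}E_{s,t_0}&\cdots&E_{s,t}\end{bmatrix},\qquad W_t=V_{s_0+1,t},\qquad \delta(s,t)=d(V_{s,t},W_t).$$

These matrices are empty for $t=t_0-1$. Their columns are orthonormal by Lemma 3.1(ii) with $\mathcal D=\{[s,t]\}$. We claim that

$$\delta(s,t)\ge\delta(s+1,t-1)+\theta_{t-s+1},\qquad s\le s_0,\quad t\ge t_0. \tag{12}$$

To prove (12), put $p=(t-t_0)n$ and

$$Y=\begin{bmatrix}V_{s+1,t-1}&Z_{s,t_0-1}\end{bmatrix},\qquad \tilde Y=\begin{bmatrix}V_{s,t-1}&Z_{s,t-1}\end{bmatrix}.$$

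Applying (7) successively to the pairs $(s,t_0),\dots,(s,t-1)$ shows that $\tilde Y$ equals $Y$ times an orthogonal matrix.

By Lemma 3.1(ii) with $\mathcal D=\{[s,t-1],[s+1,t]\}$, the columns of $[\tilde Y\ \ E_{s+1,t}]$ are orthonormal. Hence so are those of $Y$. Moreover, $V_{s,t}=[V_{s,t-1}\ \ E_{s,t}]$ and

$$E_{s,t}=Z_{s,t-1}\Gamma_{1,1}^{(t-s+1)}+E_{s+1,t}\Gamma_{2,1}^{(t-s+1)}.$$

It follows that $\tilde Y'V_{s,t}=\operatorname{diag}(I_p,\Gamma_{1,1}^{(t-s+1)})$, and so

$$\alpha(Y'V_{s,t})=\frac{p\pi}{2}+\theta_{t-s+1}. \tag{13}$$

Next consider $W_t=[W_{t-1}\ \ E_{s_0+1,t}]$. We use Lemma 3.1(ii) twice more:

- The collection $\{[s+1,t-1],[s_0+1,t]\}$ gives $V_{s+1,t-1}'E_{s_0+1,t}=0$.
- The collection $\{[s,t_0-1],[s_0+1,t]\}$ gives $Z_{s,t_0-1}'W_t=0$.

Thus $Y'W_t=\operatorname{diag}(V_{s+1,t-1}'W_{t-1},\,0_{r\times n})$, and

$$\alpha(Y'W_t)=\frac{p\pi}{2}-\delta(s+1,t-1). \tag{14}$$

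Subtracting (14) from (13) and applying Lemma 3.2 proves (12). We sum (12) over the pairs $(s_0-k,t_0+k)$, $k=0,\dots,l$. Since $\delta(s_0+1,t_0-1)=0$, we obtain

$$\sum_{k=0}^{l}\theta_{j+2k}\le d(V_{1,q},W_q). \tag{15}$$

The ranges of $V_{1,q}$ and $W_q$ have dimension $(l+1)n$. By (8b) with $s=1$ and with $s=s_0+1$, both contain the $ln$ independent columns of $A_{t_0+1},\dots,A_q$. At most $n$ principal angles are therefore nonzero, and the right side of (15) is at most $n\pi/2$.

If $j\ge2$, then $s_0+1\le t_0$, so (8b) also applies to $t=t_0$ for both values of $s$. By (4), $\ker S_x\subseteq\ker K_i$ for all $i$. Both ranges then also contain $A_{t_0}v$ for every $v\in\ker S_x$, and the bound improves to $(\pi/2)\operatorname{rank}S_x$.

Now let $l\to\infty$. Adding the cases $j=1,2$ gives the first inequality in (9), and adding the cases $j=2,3$ gives the second.

By (4), $\|K_i\|_2\le\|S_x\|_2$ for all $i$. Hence

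$$\|D_{i+1}\|_*\le\|\Gamma^{(i)}_{2,2}\|_*\|S_x\|_2\le\theta_i\|S_x\|_2,$$

which proves (10). Finally, if $i_c>N\ge1$, then $D_2,\dots,D_{N+1}$ all have Frobenius norm greater than $\epsilon$. By (10), $N\epsilon<\pi n\|S_x\|_2$, and (11) follows. ■

*Remark 3.1:* Theorem 3.1 contains [1, Theorem 3.2]. Since QR factors are not unique, normalize them so that $R_i$ has positive diagonal and $\Gamma^{(i)}_{1,2}$ is symmetric positive semidefinite. By (5) and (10), $R_i'R_i$ increases to a finite positive definite limit. Its Cholesky factor $R_i$ thus converges to an invertible matrix, and $\Gamma_{2,1}^{(i)}=R_{i-1}R_i^{-1}\to I$. By (9), $\Gamma_{1,1}^{(i)}$ and $\Gamma_{2,2}^{(i)}$ tend to zero, which forces $\Gamma_{1,2}^{(i)}\to I$.

### B. Accuracy of early stopping

The norms $\|D_i\|_{\mathrm F}$ may grow again after the test is met, see Example 5.1. We show that this does not affect the accuracy of the factorization.

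For $1\le N\le q$, define $\hat E$ and $\hat Z$ by their block columns

$$\hat E_t=E_{\max(1,t-N+1),\,t},\qquad \hat Z_s=Z_{s,\,\min(q,s+N-1)}. \tag{16}$$

Let $\hat R$ be block upper bidiagonal, with $\hat R_{t,t}=R_{\min(t,N)}$ and $\hat R_{t,t+1}=K_{\min(t,N)}$. By Lemma 3.1(i), this is the completion by shifted copies that [1, Eq. (46)] performs after step $N$.

*Theorem 3.2:* The matrix $[\hat E\ \ \hat Z]$ is orthogonal, and $\hat E'A=\hat R$. If $q=N$, then $A=\hat E\hat R$. For every $q>N$,

$$\|A-\hat E\hat R\|_2=\|A'\hat Z\|_2=\|D_{N+1}\|_2. \tag{17}$$

Apart from copies, the three factors can be computed in $O(N^2m^3)$ operations.

*Proof:* Orthogonality is Lemma 3.1(ii) for the collection of all intervals of length $N$. For $t\le N$, use (8b) with $s=1$, which gives block column $t$ of $A=\hat E\hat R$. For $t>N$, use (8a) with $s=t-N$, which gives

$$A_t=\hat E_tR_N+\hat E_{t-1}K_N+\hat Z_{t-N}D_{N+1}.$$

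Thus $A=\hat E\hat R+\hat Z\hat D$, where $\hat D$ has the blocks $D_{N+1}$ on its $N$-th block superdiagonal and is zero elsewhere. The stated identities follow.

By Lemma 3.1(i), only $E_{1,i}$ and $Z_{1,i}$ with $i\le N$ have to be computed. Step $i$ costs $O(m^3)$ operations in (2) and $O(im^3)$ in (7). ■

## IV. Implications for Model Predictive Control

At a given sample, let the prediction model be $x_{t+1}=\mathcal Ax_t+\mathcal Bu_t$, with $n$ states, $r$ inputs, and horizon $q$. Stage $t$ of $z$ is $(u_{t-1},x_t)$. The dynamics take the form (1) with

$$S_x=-\mathcal A',\qquad S_y=-\mathcal B',\qquad S_z=I, \tag{18}$$

so the rank assumption always holds.

*Theorem 4.1:* Let $\bar a,\epsilon>0$ and $\bar N=\lceil\pi n\bar a/\epsilon\rceil$. For every model with $\|\mathcal A\|_2\le\bar a$, every $\mathcal B$, and every horizon, `QR-AMPC` stops within $\bar N$ steps. Apart from copies, its factors can be computed in $O(\bar N^2m^3)$ operations. With $z_0=\hat E(\hat R')^{-1}b$, they satisfy

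$$\|A'(\hat Z\bar z+z_0)-b\|_2\le\epsilon\|\bar z\|_2\qquad\text{for all }\bar z. \tag{19}$$

For any symmetric Hessian $H$, the eigenvalues of $\hat Z'H\hat Z$ lie between the extreme eigenvalues of $H$.

*Proof:* Theorem 3.1 gives $i_c\le\bar N$, the case $\mathcal A=0$ being immediate since then $D_2=0$. Apply Theorem 3.2 with $N=\min(i_c,q)$. The identity $A'\hat E=\hat R'$ gives $A'z_0=b$, and (19) follows from $\|A'\hat Z\|_2\le\epsilon$. The last claim follows from $\hat Z'\hat Z=I$. ■

A single norm bound over the scheduling set therefore certifies the factorization, even if stabilizability is lost inside that set.

*Remark 4.1:* The operation count does not include the offset $z_0$ or the assembly of the reduced QP. The offset cannot be truncated in general. For $\mathcal A=I_2$, $\mathcal B=[1\ \ 0]'$, and $x_0=[0\ \ 1]'$, the second state equals one along every feasible trajectory. In particular, the decay asserted in [1, Theorem 4.1] needs more than a spectral radius of at most one.

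*Remark 4.2:* Under (18), the identities (5) give $R_i'K_i=-\mathcal A'$ and $R_{i+1}'R_{i+1}+K_i'K_i=I+\mathcal{BB}'+\mathcal{AA}'$. Hence $P_i=R_i'R_i-I$ obeys the Riccati recursion

$$P_{i+1}=\mathcal{BB}'+\mathcal A(I+P_i)^{-1}P_i\mathcal A',\qquad P_0=0. \tag{20}$$

Since $P_{i+1}-P_i=D_{i+1}'D_{i+1}$, inequality (10) becomes

$$\sum_{i\ge1}\operatorname{tr}\big[(P_{i+1}-P_i)^{1/2}\big]\le\pi n\|\mathcal A\|_2 .$$

For any pair $(\mathcal A,\mathcal B)$, one of $P_1,\dots,P_N$ therefore solves the algebraic Riccati equation with a residual of nuclear norm at most $(\pi n\|\mathcal A\|_2/N)^2$.

## V. Worst-case results

We show in turn that the constant in the sums, the constant in the stopping index, and the order of the bandwidth cannot be improved. All the examples have the MPC form (18).

### A. Sharpness of the total rotation

*Example 5.1:* Let $n=r=1$, $\mathcal A=a>1$, and $\mathcal B=g>0$. Define $\kappa>\log a$ and $v\in\mathbb R$ by

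$$2a\cosh\kappa=1+a^2+g^2,\qquad \tanh v=\frac{\cosh\kappa-a}{\sinh\kappa}.$$

By (20), the products $\tau_i=R_1^2\cdots R_i^2$ satisfy $\tau_i=2a\cosh\kappa\,\tau_{i-1}-a^2\tau_{i-2}$, with $\tau_0=\tau_{-1}=1$. Hence $\tau_i=a^i\cosh(v+i\kappa)/\cosh v$. Since $\cos^2\theta_i=\tau_{i-1}^2/(\tau_i\tau_{i-2})$, we get

$$\tan\theta_i=\frac{\sinh\kappa}{\cosh(v+(i-1)\kappa)},\qquad \theta_i=\arctan e^{v+i\kappa}-\arctan e^{v+(i-2)\kappa}.$$

This is the known one-soliton sequence of the nonlinear Fourier transform, recalled in [8, Sec. 1]. The sum telescopes:

$$\sum_{i\ge2}\theta_i=\pi-\arctan e^{v}-\arctan e^{v+\kappa}.$$

As $g\to0$, we have $\kappa\to\log a$ and $v\to-\infty$, so the sum tends to $\pi$. Also $|D_i|=|R_{i-1}|\tan\theta_i\ge\theta_i$.

Taking $\mathcal A=aI_n$ and $\mathcal B=gI_n$ multiplies all the sums by $n$. Letting $g\to0$ and then $a\to1$ shows that $\pi$ is optimal in (9) and (10) for every $n$.

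For fixed $a$, the peak of $|D_i|$ stays bounded away from zero and moves to infinity as $g\to0$. Consequently, no estimate $|D_i|\le f(i)$ with $f(i)\to0$, geometric or otherwise, holds uniformly on these models.

### B. Sharpness of the stopping index

To approach (11), the total angle $\pi n$ must be spread almost evenly over the steps. We start from an impulse response associated with a constant angle and approximate it with few states. The order $T/\pi$ in the next lemma is suggested by the eigenvalue count for Zakharov–Shabat potentials of area $T$ [13], although the proof does not use that theory.

Let $d\mu(\xi)=(2\pi)^{-1}\sqrt{4-\xi^2}\,d\xi$ on $[-2,2]$, and let $h(t)=\int e^{\xi t}d\mu(\xi)$.

*Lemma 5.1:* For every $\gamma>0$ and all sufficiently large $T$, there are a real square matrix $F$ of order at most $(1+\gamma)T/\pi$ and real vectors $g,c$ such that

$$|c'e^{Ft}g-h(t)|\le T^{-3},\qquad 0\le t\le T.$$

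*Proof:* Given in Appendix C. ■

*Lemma 5.2:* Let $0<\phi<\pi/2$, $a=\tan\phi$, $h_0=a$, and

$$h_j=a(1+a^2)\int\big(1+2a^2+a\sqrt{1+a^2}\,\xi\big)^{j-1}d\mu(\xi),\qquad j\ge1. \tag{21}$$

For $i\ge1$, let $G_i$ be the lower triangular Toeplitz matrix with first column $(h_0,\dots,h_{i-1})$, and let

$$\Omega=\begin{bmatrix}I&G_i'\\-G_i&I\end{bmatrix}. \tag{22}$$

Denote by $e_u$ and $e_x$ the first and last coordinate vectors of $\mathbb R^{2i}$. Then

$$|e_x'\Omega^{-1}e_u|=\sin\phi\,\cos^{2i-1}\phi,$$

and the vectors $\Omega^{-1}e_u$ and $(\Omega')^{-1}e_x$ have $\ell^1$ norm at most $1+\sqrt2\,i\phi$.

*Proof:* Given in Appendix D. ■

*Theorem 5.1:* For every $\gamma\in(0,1)$ there is $n_0$ with the following property. For each $n\ge n_0$ and all sufficiently small $\epsilon>0$, depending on $n$ and $\gamma$, there is a single-input model with $n$ states such that $\|\mathcal A-I\|_2\le\gamma$ and

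$$i_c\ge(1-\gamma)\frac{\pi n\|\mathcal A\|_2}{\epsilon}. \tag{23}$$

*Proof:* Put $T=(1-\gamma/2)\pi n$. Take $n$ so large that $T-25>(1-\gamma)\pi n$ and that Lemma 5.1 applies with $\gamma/2$. The lemma gives a triple $(F,g,c)$ of order at most $n$, which we pad with zeros to order $n$.

Since $h(0)=1$, we have $c\ne0$. Change coordinates so that $c=e_1$, the first coordinate vector. Then scale the other $n-1$ states by a small factor, so that

$$\|e^{Ft}g-h(t)e_1\|_2\le2T^{-3},\qquad 0\le t\le T.$$

From now on $F$ and $g$ are fixed. We consider the models $\mathcal A=e^{\phi F}$, $\mathcal B=\phi g$ as $\phi\to0$.

The base of the power in (21) is $1+\phi\xi+O(\phi^2)$, uniformly in $\xi$. Hence $h_j/\phi-h(j\phi)\to0$ uniformly for $0\le j\phi\le T$. For small $\phi$, therefore,

$$\|\mathcal A^j\mathcal B-h_je_1\|_2\le\eta:=3\phi T^{-3},\qquad 0\le j\le T/\phi. \tag{24}$$

Fix $1\le i\le T/\phi$. We first bound $D_{i+1}$ from below by one entry of a projector. Let $\hat G\in\mathbb R^{ni\times i}$ be the block lower triangular Toeplitz matrix with blocks $\mathcal A^j\mathcal B$. Its graph is the space of trajectories on the stages $[1,i]$ with $x_0=0$. Let $\Pi$ be the orthogonal projector onto this space. Let $\chi$ be the entry of $\Pi$ whose row is the first state of stage $i$ and whose column is the input of stage $1$.

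Apply Lemma 3.1 with $q=i+1$. The vectors $Z_{1,i},\dots,Z_{i,i}$ are orthonormal, are supported on $[1,i]$, and are orthogonal to $A_1,\dots,A_i$. They thus form a basis of the trajectory space. Only $Z_{1,i}$ can be nonzero on stage $1$, so

$$|\chi|=|e_1'X_i'Z_{1,i}|\,|Z_{1,i}'U_1|\le\|X_i'Z_{1,i}\|_2.$$

By (8a), Lemma 3.1(ii) with $\mathcal D=\{[1,i],[2,i+1]\}$, and (1), we have $D_{i+1}=Z_{1,i}'A_{i+1}=-Z_{1,i}'X_i\mathcal A'$. Consequently,

$$\|D_{i+1}\|_{\mathrm F}\ge\sigma_{\min}(\mathcal A)\,|\chi|. \tag{25}$$

We now estimate $\chi$. Form $\hat\Omega$ as in (22), with $\hat G$ in place of $G_i$. Enlarge $\Omega$ to the same size by replacing $G_i$ with $G_i\otimes e_1$, and insert the corresponding zeros in $e_u$ and $e_x$. Up to a permutation, this only appends an identity block to $\Omega$, so Lemma 5.2 remains valid.

The first block column of $\hat\Omega^{-1}$ is $[I\ \ \hat G']'(I+\hat G'\hat G)^{-1}$. It coincides with that of $\Pi$ when the inputs are listed before the states. Hence $\chi=e_x'\hat\Omega^{-1}e_u$. Moreover, $\hat\Omega-I$ is skew-symmetric, so $\|\hat\Omega^{-1}\|_2\le1$. The same device is used in nonlinear Fourier analysis, see [7, Sec. 2.1].

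Let $\Delta=\hat\Omega-\Omega$. By (24), its entries have modulus at most $\eta$, and its rows and columns have Euclidean norm at most $\eta\sqrt i$. The vectors $v=\Omega^{-1}e_u$ and $w=(\Omega')^{-1}e_x$ have $\ell^1$ norm at most $1+\sqrt2\,T\le2T$. Applying the resolvent identity twice gives

$$\chi-e_x'\Omega^{-1}e_u=-w'\Delta v+w'\Delta\hat\Omega^{-1}\Delta v.$$

Since $i\eta\le3T^{-2}\le1$, the right side has modulus at most $4T^2(\eta+i\eta^2)\le24\phi/T$.

By Lemma 5.2, $|e_x'\Omega^{-1}e_u|\ge\sin\phi\,(\cos\phi)^{2T/\phi}=(1-o(1))\phi$. Also $\mathcal A\to I$. For all small $\phi$, (25) therefore yields

$$\|D_{i+1}\|_{\mathrm F}>(1-25/T)\,\phi,\qquad 1\le i\le T/\phi.$$

Given a small $\epsilon$, choose $\phi=\epsilon/(1-25/T)$. Then $i_c>T/\phi=(T-25)/\epsilon$. Since $T-25>(1-\gamma)\pi n$ and $\|\mathcal A\|_2\to1$, inequality (23) follows. ■

### C. Comparison with other banded bases

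Each column of $\hat Z$ occupies at most $i_c$ consecutive stages. No other construction of an orthonormal basis can improve the order of this bandwidth in $\epsilon$.

*Theorem 5.2:* Let $0<\epsilon\le1/4$, $n=r=1$, $\mathcal A=1$, and $\mathcal B=8\epsilon$. Suppose that, for infinitely many $q$, there is $Z\in\mathbb R^{2q\times q}$ with $Z'Z=I$ and $\|A'Z\|_2\le\epsilon$, each of whose columns occupies at most $L$ consecutive stages. Then $L\ge1/(8\pi\epsilon)$.

*Proof:* Write $g=8\epsilon$ and $U=[U_1\ \cdots\ U_q]$. Since $U'A=-gI$, we have $\sigma_{\min}(A)\ge g$. The projectors $\Pi=I-A(A'A)^{-1}A'$ and $ZZ'$ have equal rank, so

$$\|ZZ'-\Pi\|_2=\|(I-\Pi)Z\|_2\le\epsilon/g=1/8. \tag{26}$$

Let $y_\omega=q^{-1/2}(e^{\mathrm ik\omega})_{k=1}^q$ and $f(\omega)=y_\omega^*U'ZZ'Uy_\omega$. This is a trigonometric polynomial of degree less than $L$ with values in $[0,1]$. By Bernstein's inequality applied to $f-1/2$, it has Lipschitz constant at most $L/2$.

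The matrix $A'A$ is tridiagonal, with off-diagonal entries $-1$ and diagonal $(g^2+1,g^2+2,\dots,g^2+2)$. Hence $A'Ay_\omega=(g^2+4\sin^2(\omega/2))y_\omega+O(q^{-1/2})$ in norm. As $q\to\infty$,

$$y_\omega^*U'\Pi Uy_\omega=1-g^2y_\omega^*(A'A)^{-1}y_\omega\to1-\frac{g^2}{g^2+4\sin^2(\omega/2)}.$$

The limit is $0$ at $\omega=0$ and $1/2$ at $\omega_0=2\arcsin(g/2)\le4\pi\epsilon$. Together with (26), this gives $L\omega_0/2\ge1/2-1/4$, which proves the claim. ■

## VI. Conclusions

The rotations of `QR-AMPC` have total angle at most $\pi n$ for every admissible set of data. This turns its convergence into an iteration bound that is uniform over horizons and over models with bounded state matrix. The leading constant is optimal, and early stopping preserves orthogonality with an error that does not accumulate along the horizon.

The results concern the factorization in exact arithmetic. We have not analyzed rounding errors, nor determined whether other banded orthonormal bases can have a better dependence on $n$.

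## Appendix

### A. Proof of Lemma 3.1

Part (i) follows from (7) by induction on $t-s$.

For (ii), adding to $\mathcal D$ all nonempty subintervals of its members does not change the selected blocks. We may thus assume that $\mathcal D$ is closed under this operation, and use induction on the number of its nonempty members. If there are none, the blocks are the columns of the identity.

Otherwise, remove a member $[s,t]$ that is maximal under inclusion. The remaining collection $\mathcal D^\circ$ is still closed. By maximality,

$$Z_s(\mathcal D)=Z_{s,t},\quad E_t(\mathcal D)=E_{s,t},\quad Z_s(\mathcal D^\circ)=Z_{s,t-1},\quad E_t(\mathcal D^\circ)=E_{s+1,t}.$$

All other blocks agree, because the proper subintervals of $[s,t]$ remain in $\mathcal D^\circ$. By (7), the two matrices differ by an orthogonal right factor.

For (iii), fix $t$ and use downward induction on $s$. For $s=t$, (8a) is (1). For any $s$, (7) and the first block column of (2) give

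$$Z_{s,t-1}D_i+E_{s+1,t}R_{i-1}=E_{s,t}R_i,$$

so (8a) implies (8b). If $s\ge2$, then (7) for the pair $(s-1,t-1)$ and the second block column of (2) give

$$E_{s,t-1}K_{i-1}=E_{s-1,t-1}K_i+Z_{s-1,t-1}D_{i+1}.$$

Substituting this into (8b) yields (8a) for $s-1$.

### B. Proof of Lemma 3.2

By [11], every symmetric gauge function of the principal angles is a metric on the subspaces of a given dimension. In particular, $d$ satisfies the triangle inequality. If $Y,V,W$ all have $k$ columns, then $\alpha(Y'V)=k\pi/2-d(Y,V)$, and likewise for $W$. Hence

$$\alpha(Y'V)-\alpha(Y'W)=d(Y,W)-d(Y,V)\le d(V,W).$$

In general, enlarge the ambient space by new coordinates. If $Y$ has fewer columns than $V$, append new coordinate vectors to $Y$. If it has more, append the same new coordinate vectors to both $V$ and $W$. This adds only zero rows or columns to $Y'V$ and $Y'W$, and only zero angles to $d(V,W)$. The previous case then applies.

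### C. Proof of Lemma 5.1

Consider a positive measure $\nu$ on the real interval $[-1,1]$, with mass at most $2$ and more than $M$ points in its support. Its Gauss rule has nodes $y_1<\dots<y_M$ and positive weights $\nu_k$, and is exact up to degree $2M-1$. The nodes are the zeros of the monic polynomial of degree $M$ with least $L^2(\nu)$ norm. We use three classical facts.

(a) Let $f$ be entire, with $|f(\cos w)|\le B$ for $|\operatorname{Im}w|\le\beta$. Its $k$-th Chebyshev coefficient has modulus at most $2Be^{-\beta k}$ [14, Theorem 8.1]. The error of the Gauss rule on $f$ is therefore at most $C_\beta Be^{-2\beta M}$, where $C_\beta$ depends only on $\beta$.

(b) The Chebyshev–Markov–Stieltjes inequality states that $\nu_1+\dots+\nu_{k-1}\le\nu([-1,y_k))$ [15, Theorem 3.41.1].

(c) Let a monic polynomial of degree $M$ have all its zeros in $[-1,1]$ and modulus at most $\Lambda2^{-M}$ there. For $0\le x\le\pi$, the number of its zeros in $[\cos x,1]$ is $Mx/\pi+O(\sqrt{M\log\Lambda})$, with an absolute constant [16].

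Fix $\beta\in(0,1)$ and $\rho>2$, and let $T\to\infty$. The implied constants below may depend on $\beta$ and $\rho$, but not on $t\in[0,T]$. Define the entire function

$$f_t(y)=2\cosh\big(t\,\xi(y)\big),\qquad \xi(y)^2=4-\rho^2(1-y)/2.$$

The nonnegative root $\xi(y)$ maps $J=[1-8/\rho^2,1]$ bijectively onto $[0,2]$. On $[-1,1]\setminus J$ we have $|f_t|\le2$.

On $J$, let $\nu$ be the measure corresponding to $\mu|_{[0,2]}$ under this bijection. On $[-1,1]\setminus J$, give $\nu$ the density $T^{-4}\sqrt{1-y^2}$. The total mass is at most $2$ for large $T$. By the symmetry of $\mu$,

$$\int f_t\,d\nu=h(t)+O(T^{-4}). \tag{27}$$

For $y=\cos w$ we have $\xi^2=4-z^2$, where $z=\rho\sin(w/2)$. Moreover,

$$(\operatorname{Re}\xi)^2=\tfrac12\big(|4-z^2|+4-\operatorname{Re}(z^2)\big)\le4+(\operatorname{Im}z)^2.$$

For $|\operatorname{Im}w|\le\beta$ we have $|\operatorname{Im}z|\le\rho\sinh(\beta/2)$. Thus (a) applies to $f_t$ with $B=2e^{T(2+\rho\sinh(\beta/2))}$. The Gauss rule with

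$$M=\left\lceil\frac{T\,(3+\rho\sinh(\beta/2))}{2\beta}\right\rceil$$

nodes then evaluates the integral in (27) with error $O(e^{-T})$.

By (b), the nodes to the left of $J$, except the last of them, have total weight $O(T^{-4})$. That last node, if there is one, contributes a term $C\cos\omega t$ with $C,\omega$ real. Writing $\xi_k=\xi(y_k)$, we obtain

$$h(t)=\sum_{y_k\in J}\nu_ke^{\xi_kt}+\sum_{y_k\in J}\nu_ke^{-\xi_kt}+C\cos\omega t+O(T^{-4}). \tag{28}$$

We next count the nodes in $J$. There the density of $\nu$ is

$$\frac{\rho^3\sqrt{(1-y)/2}}{8\pi\,\xi(y)}\ge\frac{\sqrt{1-y^2}}{4\pi}.$$

For large $T$, the density is thus at least $T^{-4}\sqrt{1-y^2}$ on all of $[-1,1]$. Let $p$ be the monic node polynomial. Expand it in Chebyshev polynomials of the second kind, the $k$-th of which is bounded by $k+1$. The Cauchy–Schwarz inequality gives

$$\max_{[-1,1]}p^2\le(M+1)^3\!\int_{-1}^1 p^2\sqrt{1-y^2}\,dy\le(M+1)^3T^4\!\int p^2d\nu\le2(M+1)^3T^4\,4^{1-M}.$$

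The last step compares $p$ with the monic Chebyshev polynomial of the first kind. Hence (c) applies with $\log\Lambda=O(\log T)$. Since $1-8/\rho^2=\cos(2\arcsin(2/\rho))$, the number of nodes in $J$ is $(2M/\pi)\arcsin(2/\rho)+o(T)$.

It remains to shorten the second sum in (28). This sum is the integral of $e^{t(y-1)}$ against the measure with weights $\nu_k$ at the points $1-\xi_k\in[-1,1]$. Fact (a) applies with $B=e^{T(\cosh\beta-1)}\le e^{\beta^2T}$. If the sum has more than $\lceil\beta T\rceil$ terms, replace it by the Gauss rule with that many nodes. The error is $O(e^{-\beta^2T})$.

We have approximated $h$ within $O(T^{-4})$ by real exponentials and at most one cosine. This function has a real realization $c'e^{Ft}g$ of order at most

$$T\left[\frac{(3+\rho\sinh(\beta/2))\arcsin(2/\rho)}{\pi\beta}+\beta\right]+o(T).$$

As $\rho\to\infty$, the bracket tends to $2\sinh(\beta/2)/(\pi\beta)+\beta$, which tends to $1/\pi$ as $\beta\to0$. Choose $\beta$ and $\rho$ so that the bracket is less than $(1+\gamma)/\pi$. The lemma then holds for all large $T$.

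### D. Proof of Lemma 5.2

Under $\mu$, the base of the power in (21) has a semicircle law with mean $1+2a^2$ and variance $a^2(1+a^2)$. The generating series $\mathcal M(\zeta)$ of its moments satisfies the standard quadratic equation

$$\mathcal M=1+(1+2a^2)\zeta\mathcal M+a^2(1+a^2)\zeta^2\mathcal M^2=\big(1+(1+a^2)\zeta\mathcal M\big)\big(1+a^2\zeta\mathcal M\big).$$

Hence $\mathcal G=\sum_jh_j\zeta^j=a+a(1+a^2)\zeta\mathcal M$ satisfies $\mathcal G-a=\zeta\mathcal G(1+a\mathcal G)$. Substitute the $i\times i$ lower shift matrix $\Xi$ for $\zeta$. This gives $G_i-aI=\Xi G_i(I+aG_i)$, and so

$$\begin{aligned}(1+a^2)(I+G_i'G_i)&=(I+aG_i)'(I+aG_i)+(G_i-aI)'(G_i-aI)\\&=(I+aG_i)'\big(I+(\Xi G_i)'\Xi G_i\big)(I+aG_i).\end{aligned}$$

Let $\tau_i=\det(I+G_i'G_i)=\det\Omega$, and set $\tau_0=\tau_{-1}=1$. The matrix $\Xi G_i$ is $G_{i-1}$ bordered by a zero row and a zero column, and $\det(I+aG_i)=(1+a^2)^i$. Taking determinants gives $\tau_{i-1}/\tau_i=\cos^{2i}\phi$, a formula that also holds for $i=0$.

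Deleting the first row and column of $\Omega$ leaves determinant $\tau_{i-1}$, and so does deleting the last row and column. Deleting both pairs leaves $\tau_{i-2}$. By Cramer's rule,

$$e_u'\Omega^{-1}e_u=e_x'\Omega^{-1}e_x=\cos^{2i}\phi.$$

The off-diagonal blocks of $\Omega^{-1}$ are $G_i(I+G_i'G_i)^{-1}$ and its negative transpose. Jacobi's identity for complementary minors therefore gives

$$\cos^{4i}\phi+(e_x'\Omega^{-1}e_u)^2=\tau_{i-2}/\tau_i=\cos^{4i-2}\phi,$$

which proves the first claim.

Finally, let $v=\Omega^{-1}e_u$. Since $\Omega-I$ is skew-symmetric, $\|v\|_2^2=v'\Omega v=v'e_u=\cos^{2i}\phi$. Thus

$$\|v-e_u\|_2^2=1-\cos^{2i}\phi\le i\phi^2.$$

As $v$ has $2i$ entries, $\|v\|_1\le1+\sqrt2\,i\phi$. The same argument applies to $(\Omega')^{-1}e_x$.
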